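# A Quasi-PTAS For The k-Consensus And k-Closest Structures Problems With Gaps On Self-Avoiding Chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of finding $k$ consensus structures for $n$ sequences of 3D points when neither their superpositions nor their correspondences are known. The distance between two structures is the minimum, over rigid motions and order-preserving alignments, of the sum of squared distances between aligned points plus a penalty $\lambda$ for each unaligned point. The inputs are *self-avoiding chains*, such as protein backbones: any two points are at least 1 apart, and consecutive points are at most $\beta$ apart. The consensus structures are unrestricted. For fixed $\lambda$, $\beta$ and $\epsilon$, we compute in deterministic quasi-polynomial time a list of structures with the following property: every structure can be replaced by a member of the list so that its distance to each input grows by a factor of at most $1+\epsilon$. For fixed $k$, this gives quasi-polynomial-time approximation schemes for the sum of the distances, their maximum, and the sum of their square roots. When gaps are forbidden, the time is polynomial and the inputs may be arbitrary sequences of equal length. In particular, the $k$-closest structural fragments problem has a PTAS for fixed $k$, which answers a question of Li, Ng and Zhang.

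**Keywords:** Multiple structure alignment; consensus structure; clustering 3D point sequences; approximation scheme.

---

## 1. Introduction

This paper is about clustering sequences of 3D points whose correspondence is unknown. Imagine a few ancestral structures, each of which has left descendants. In a descendant some points have moved, some have been lost, and others have been inserted. Each descendant is observed in an arbitrary position in space, and we wish to recover the ancestors.

Formally, let $GMS(g,f)$ be the least cost of superposing and aligning $f$ with $g$, where an aligned pair costs its squared distance and an unaligned point costs $\lambda$. Given $f_1,\ldots,f_n$, we seek $g_1,\ldots,g_k$ which minimize

$$\sum_{i=1}^n\min_{j} GMS(g_j,f_i)\qquad\text{or}\qquad \max_{1\le i\le n}\min_{j} GMS(g_j,f_i). \tag{1}$$

These are the *$k$-consensus* and *$k$-closest* problems with gaps.

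Li, Ng and Zhang [1] studied the case without gaps, where the correspondence is given. They obtained a polynomial-time approximation scheme (PTAS) for $k$-consensus with fixed $k$. They noted that their method does not cover the square root of the distance, and asked whether $k$-closest has a PTAS.

For a family of proteins the correspondence is not given, and finding it is the multiple structure alignment problem. With $k=1$, the sum in (1) is essentially the objective of Ilinkin, Ye and Janardan [2], who minimize it heuristically; see also [3]. Kolodny and Linial [4] approximate the best alignment score of two chains by discretizing the rigid motions and using dynamic programming. On $n$ chains, both steps take time exponential in $n$. Choosing the centers among the inputs gives a constant ratio, as in [1]. For the related median problem on permutations, a ratio of 1.999 is obtained in [5]. We know of no earlier approximation scheme for (1) with $n$ unbounded.

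We show that both problems have a quasi-polynomial-time approximation scheme (quasi-PTAS) when the inputs are self-avoiding chains and $k$ and $\lambda$ are fixed. In fact, we compute one list $\mathcal L$ such that for *every* structure $g$ there is a $\tilde g\in\mathcal L$ with

$$GMS(\tilde g,f_i)\le(1+\epsilon)\,GMS(g,f_i)\qquad\text{for all } i. \tag{2}$$

The same list therefore serves for sums, maxima, square roots and clustering with outliers. Without gaps, the construction takes polynomial time on arbitrary inputs of equal length, even when that length is part of the input. For fixed $k$, this settles both cases left open in [1].

Several ideas are borrowed. The dichotomy in Section 3.2, between a safe cut and a drop in density, adapts the method of Saks and Seshadhri [6] for estimating the longest increasing subsequence of a given array. We turn it into a certificate which can be checked locally, so that we can search for an unknown sequence. Lemma 1 is a Frank–Wolfe argument in the style of [7], and a common treatment of many clustering objectives appears in [8]. Lemma 2 is the standard sparsification of convex combinations [9]. Lemma 3 follows [10], and the density conditions of Section 3.3 resemble those of [11].

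## 2. Preliminaries

A *structure* is a finite, possibly empty, sequence $f=(f[1],\ldots,f[|f|])$ of points in $\mathbb R^3$. A *piece* of $f$ is a contiguous, possibly empty, subsequence. A *splitting* writes $f$ as a concatenation of pieces. A structure is *separated* if any two of its points are at least 1 apart. A *chain* is a non-empty separated structure whose consecutive points are at most $\beta$ apart.

The numbers $\beta\ge1$ and $\lambda>0$ are fixed. Enlarging all coordinates and $\beta$ if necessary, we assume $\lambda\ge1$.

An *alignment* of $g$ with $f$ is a set $M$ of index pairs which is strictly increasing in both coordinates. Define

$$D(g,f)=\min_M\Big(\sum_{(x,y)\in M}\|g[x]-f[y]\|^2+\lambda\,(|g|+|f|-2|M|)\Big), \tag{3}$$

and let $GMS(g,f)=\min_T D(g,Tf)$, where $T$ ranges over the rigid motions (a rotation followed by a translation). For $|g|=|f|$, the measure of [1] is $MS(g,f)=\min_T\sum_x\|g[x]-Tf[x]\|^2$.

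Call $\Theta:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$ *admissible* if it is computable in polynomial time, is non-decreasing in each argument, and satisfies $\Theta(ty)\le t\,\Theta(y)$ for $t\ge1$. Examples are the sum, the maximum, the sum of square roots, and any of these after a prescribed number of the largest arguments is discarded.

| $k$-STRUCTURES PROBLEM UNDER $GMS$, WITH ADMISSIBLE COST $\Theta$ | |
|---|---|
| Input: | Chains $f_1,\ldots,f_n$ of length at most $\ell$, and a number $k\ge1$. |
| Output: | Structures $g_1,\ldots,g_k$ minimizing $\Theta\big((\min_j GMS(g_j,f_i))_{i\le n}\big)$. |

We use four elementary properties.

**(P1)** *Both $\sqrt D$ and $\sqrt{GMS}$ obey the triangle inequality.* Truncate the Euclidean metric at $\sqrt{2\lambda}$, and add a gap symbol at distance $\sqrt\lambda$ from every point. This is a metric, and $D$ is the least sum of its squares over the columns of a two-row alignment table. Merge two such tables along their common row and apply Minkowski's inequality. The claim for $GMS$ follows because rigid motions preserve $D$.

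**(P2)** Let $w(p,q)=\max(0,1-\|p-q\|^2/2\lambda)$, and let $S(g,f)$ be the largest total weight $w(M)$ of an alignment. Then

$$D(g,f)=\lambda(|g|+|f|)-2\lambda S(g,f),\qquad S(gg',f)=\max_{f=f'f''}\big(S(g,f')+S(g',f'')\big). \tag{4}$$

Call a pair $(x,y)$ *close* if $w(g[x],f[y])>0$, and let $\nu(g,f)$ count the close pairs. If $f$ is separated, comparing volumes gives $\nu(g,f)\le\Delta|g|$, where $\Delta=(2\sqrt{2\lambda}+1)^3$.

**(P3)** We have $D(gg',ff')\le D(g,f)+D(g',f')$. Inserting or deleting a point of $g$ changes $D(g,f)$ by at most $\lambda$. Moving one point by a distance $t$ changes $S$ by at most $2t$, and hence $D$ by at most $4\lambda t$.

**(P4)** A finite family of intervals has a subfamily with the same union which covers no point more than twice; any minimal such subfamily will do. Now let $a_p\ge0$, and write $a(I)=\sum_{p\in I}a_p$. It follows that at most $2\sum_pa_p/t$ indices lie in some interval $I$ with $a(I)\ge t|I|$.

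As in [1], we count operations on real numbers, and use the closed form for least-squares superposition [12]. The values $D$ and $S$ are computed by the usual dynamic program. *Quasi-polynomial in $X$* means $2^{O(\log^cX)}$, where $c$ depends only on $\epsilon$ and $\lambda$. Constants in running times may depend on $\epsilon,\lambda,\beta$, while constants in error terms depend only on $\lambda$. We assume $0<\epsilon\le1/2$, and $\log$ has base 2.

## 3. Quasi-PTAS for the k-Structures Problem

We begin with two sampling lemmas. The first replaces the averaging identity used in [1], and controls each distance separately.

**Lemma 1** *Let $\Omega$ be a closed convex subset of a Euclidean space with $0\in\Omega$. Let $K>0$, $\|v_1\|^2,\ldots,\|v_N\|^2\le K$ and $\eta=\epsilon/8$. Let $\mathcal U$ be the set of vectors reachable from $0$ by at most $16/\epsilon^2$ steps of the form*
$$x\leftarrow \mathrm{proj}_\Omega\big((1-\eta)x+\eta v_i\big).$$
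*Then for every $u\in\Omega$ with $\|u\|^2\le K$, some $\hat u\in\mathcal U$ satisfies $\|\hat u-v_i\|^2\le\|u-v_i\|^2+\epsilon K$ for all $i$.*

PROOF. The projection increases neither the norm nor the distance to $u$. In particular, every reachable $x$ has $\|x\|^2\le K$. If $x$ violates the inequality for $v=v_i$, then

$$\begin{aligned}\|(1-\eta)x+\eta v-u\|^2&=(1-\eta)\|x-u\|^2+\eta\|v-u\|^2-\eta(1-\eta)\|x-v\|^2\\&<\|x-u\|^2-\eta\epsilon K+4\eta^2K\\&=\|x-u\|^2-\epsilon^2K/16 .\end{aligned}$$

Starting from $x=0$, this can happen fewer than $16/\epsilon^2$ times. ∎

**Lemma 2** *Let $V\subseteq[-1,1]^J$ be finite and $s\ge2\gamma^{-2}\ln(4J)$. Every point in the convex hull of $V$ is within $\gamma$, in the maximum norm, of an average of $s$ members of $V$, with repetition allowed.*

PROOF. Draw $s$ members independently according to the convex combination. By Hoeffding's inequality, the probability of failure is at most $2Je^{-s\gamma^2/2}<1$. ∎

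Suppose that each object in a list has a vector in the convex hull of $V$. To *$\gamma$-thin* the list is to keep, greedily, a maximal sublist whose vectors are pairwise more than $\gamma$ apart. Every object is then within $\gamma$ of a kept one. By Lemma 2 with accuracy $\gamma/2$, at most $|V|^{O(\gamma^{-2}\log 2J)}$ objects are kept.

### 3.1. Discretized Space of Rigid Motions

**Lemma 3** *Let $z,f$ be structures of length at most $\ell$, and let $0<\rho\le R$. In time polynomial in $\ell R/\rho$ one can compute a set $\mathcal T$ of rigid motions with the following property. Suppose that a rigid motion $T$ takes each point in a subset $P$ of $f$ to within $R$ of some point of $z$. Then some $T'\in\mathcal T$ has $\|Tp-T'p\|\le\rho$ for all $p\in P$.*

PROOF. Around each point of $z$, take a cubic grid of spacing $\rho/16$ within radius $2R$. For every choice of at most four points $p_a$ of $f$ and equally many grid points $y_a$, include a motion minimizing $\sum_a\|T'p_a-y_a\|^2$. Include also the identity.

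Given $T$ and a non-empty $P$, choose $p_a\in P$ spanning a simplex of largest volume in the affine hull of $P$. By Cramer's rule, each $p\in P$ is an affine combination of the $p_a$ with coefficients in $[-1,1]$. Choose $y_a$ within $\rho/16$ of $Tp_a$. The corresponding $T'$ has $\|T'p_a-y_a\|\le\rho/8$, so $\|T'p_a-Tp_a\|\le\rho/4$. Since $T'-T$ is affine, the claim follows. ∎

It follows that $\sqrt{GMS(z,f)}$ can be evaluated within a factor $1+\epsilon$ in polynomial time. If an optimal alignment has no gap, then $GMS=MS$. Otherwise $GMS\ge1$. In that case, apply Lemma 3 with $R=\sqrt{2\lambda}$, $\rho=\epsilon/\sqrt\ell$, and $P$ the set of aligned points. It gives a $T'$ with $\sqrt{D(z,T'f)}\le\sqrt{GMS(z,f)}+\epsilon$. We return the least of the values found.

### 3.2. A Quasi-polynomial-time Algorithm With Error $\epsilon L$

There are no rigid motions in this section or the next. Let $\mathcal F$ be a set of $N$ chains of length at most $\ell$, and let $\mathcal P$ be the set of their pieces. Given $L$, we want a list of structures of length $L$ such that every $g$ of length $L$ has a listed $\tilde g$ with

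$$S(\tilde g,f)\ge S(g,f)-O(\epsilon L)\qquad\text{for all } f\in\mathcal P. \tag{5}$$

We may assume that $L$ is a power of two. Otherwise, write $L$ as a sum of distinct powers of two and concatenate members of the corresponding lists in all ways. By (4), the errors add.

Around each point of each chain, take a grid of spacing $\epsilon$ within radius $\sqrt{2\lambda}+1$. These grid points form an alphabet $\Sigma$ of size $O(N\ell/\epsilon^3)$. Round each point of $g$ that belongs to some close pair to a nearest letter, and replace the other points by arbitrary letters. This loses at most $2\epsilon L$ in (5). Hence we assume $g\in\Sigma^L$, and write $g_I$ for its restriction to an interval $I$.

Let $\alpha=1-\epsilon/(64\Delta)$, and let $H$ be the least integer with $\alpha^H\Delta\le\epsilon$. Put

$$\delta=\epsilon/H,\qquad \Gamma=12+\lceil2\delta^{-1}\log L\rceil .$$

Let $s$ be the least sample size allowed by Lemma 2 for $J=|\mathcal P|$ and accuracy $\delta/(4\Delta)$. Note that $H$ is a constant, while $\Gamma$ and $s$ are logarithmic.

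**Labels.** A *dyadic interval* is a set of positions $(a2^b,(a+1)2^b]\subseteq[1,L]$, where $a,b\ge0$ are integers. A *labelling* of $g$ gives each dyadic interval $Q$ a label, which consists of

- a *count table* $c_Q:\mathcal P\to[0,\Delta]$,
- *score tables* $t^0_Q,\ldots,t^H_Q:\mathcal P\to[0,1]$, with $t^0_Q=0$, and
- the letter $g[x]$, if $Q=\{x\}$.

The count table is meant to estimate $\nu(g_Q,f)/|Q|$. The score tables are meant to be successively better estimates of $S(g_Q,f)/|Q|$. We next describe how the tables of level $j+1$ are checked against those of level $j$.

A *box* is a pair $(I,f)$ of an interval and a member of $\mathcal P$. Let $q(I)$ be the largest power of two not exceeding $\max(1,|I|/\Gamma)$. The *cells* of $I$ are the dyadic intervals of length $q(I)$ inside it.

A *cut* consists of a splitting $f=f^-f^+$ and a cell boundary $x$ which divides $I$ into $I^-$ and $I^+$, each of length at least $|I|/3$. It is *safe* if

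$$\sum_{\text{cells }C\subseteq U}|C|\,c_C(f^-)\le\epsilon|U|/2 \tag{6}$$

for every union $U$ of consecutive cells of $I$ starting at $x$, and the same holds with $f^+$ for every such union ending at $x$.

| EVALUATE$_j(I,f)$ |
|---|
| (1) If $\lvert I\rvert<2\Gamma$, the box is *final*, with value $S(g_I,f)$. |
| (2) Otherwise, if there is a safe cut, take the first one in a fixed order. Call EVALUATE$_j(I^-,f^-)$ and EVALUATE$_j(I^+,f^+)$. |
| (3) Otherwise the box is *final*. If its cells are $C_1,\ldots,C_\kappa$, its value is the maximum of $\sum_i\lvert C_i\rvert\,t^j_{C_i}(f^{(i)})$ over all splittings $f=f^{(1)}\cdots f^{(\kappa)}$. |

**Table 1.** Evaluation of a box from the tables of level $j$.

We always start the procedure on a dyadic interval. Since $q$ is a power of two that never increases during the recursion, every interval reached is tiled exactly by its cells. In steps (2) and (3) there are at least $\Gamma$ and fewer than $2\Gamma$ cells.

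For $x\in Q$, run EVALUATE$_j(Q,f)$ and take the final box whose interval $I$ contains $x$. Let $\varphi^j_{Q,f}(x)\in[0,1]$ be its value divided by $|I|$. Thus $\sum_{x\in Q}\varphi^j_{Q,f}(x)$ is the total value of the final boxes. For $0\le j<H$, define

$$\psi^j_{Q,f}(x)=\begin{cases}t^{j+1}_Q(f)-\varphi^j_{Q,f}(x)&\text{if }x\in Q,\\0&\text{otherwise.}\end{cases} \tag{7}$$

Say that a dyadic interval $Q$ is *visible* from $x$ if its distance from $x$ is at most $2\Gamma|Q|$. There are $O(\Gamma\log 2L)$ such intervals. The *view* at $x$ consists of $x$ and their labels.

To compute $\varphi^j_{Q,f}(x)$ we need follow only the boxes that contain $x$, and all their cells are visible from $x$. So this number depends only on $Q$, $f$, $x$, and the visible letters, count tables and tables of level $j$. In particular, the view at $x$ determines the whole vector $\psi(x)$, indexed by $(j,Q,f)$.

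We allow only tables from the following families.

- Count tables belong to $\mathcal C$, the set of averages of $s$ functions $f\mapsto\nu(a,f)$ with $a\in\Sigma$.
- Tables of level $j$ belong to $\mathcal S_j$, where $\mathcal S_0=\{0\}$. The set $\mathcal S_{j+1}$ consists of all averages of $s$ functions $f\mapsto\varphi^j_{Q,f}(x)$. For each of these functions, $Q$ and $x\in Q$ are arbitrary, and the visible data are chosen arbitrarily from $\Sigma$, $\mathcal C$ and $\mathcal S_j$.

Then $|\mathcal C|\le|\Sigma|^s$ and

$$\log|\mathcal S_{j+1}|\le O(s\Gamma\log 2L)\cdot\log\big(2L|\Sigma||\mathcal C||\mathcal S_j|\big).$$

Since $H$ is constant, all allowed tables and all possible views can be enumerated in time quasi-polynomial in $N+\ell+L$.

**Claim 1** *Suppose that a labelling of $g$ satisfies $\sum_x\psi^j_{Q,f}(x)\le2\delta|Q|$ for all $j,Q,f$. Then $S(g,f)\ge L\,t^H_{[1,L]}(f)-2\epsilon L$ for all $f\in\mathcal P$.*

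PROOF. We show by induction that $|Q|t^j_Q(f)\le S(g_Q,f)+2j\delta|Q|$. This is clear for $j=0$. The final boxes of EVALUATE$_j(Q,f)$, subdivided as in step (3) where that step applies, split both $g_Q$ and $f$ in order. By (4) and the induction hypothesis, their total value is at most $S(g_Q,f)+2j\delta|Q|$. The assumption on $\psi$ now gives the bound for $j+1$. ∎

Claim 1 does not require the count tables to be accurate. Their accuracy matters only for the converse.

**Claim 2** *Every $g\in\Sigma^L$ has a labelling by allowed tables such that, for all $j,Q,f$,*
$$\sum_x\psi^j_{Q,f}(x)\le\delta|Q|\qquad\text{and}\qquad L\,t^H_{[1,L]}(f)\ge S(g,f)-6\epsilon L .$$

PROOF. By Lemma 2, choose each $c_Q\in\mathcal C$ within $\epsilon/4$ of $\nu(g_Q,\cdot)/|Q|$. Then, level by level, choose $t^{j+1}_Q\in\mathcal S_{j+1}$ within $\delta$ of the average of $\varphi^j_{Q,\cdot}(x)$ over $x\in Q$. This gives the first inequality.

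For the second, we need consider only alignments made of close pairs. Let $\mathrm{span}(M)$ be the smallest interval containing the positions of $g$ used by $M$. For an alignment $M$ in a box with interval $I$, put

$$\Phi(I,M)=\epsilon\,\big(2|I|+|\mathrm{span}(M)|\big)\ \text{ if }M\ne\emptyset,\qquad \Phi(I,\emptyset)=0 .$$

If $I$ is divided into intervals and $M$ is divided accordingly, the sum of $\Phi$ over the parts is at most $\Phi(I,M)$. We prove by induction on $j$ that for every dyadic $Q$, every $f\in\mathcal P$, and every alignment $M$ of $g_Q$ with $f$,

$$|Q|\,t^j_Q(f)\ge w(M)-\Phi(Q,M)-\alpha^j\nu(g_Q,f)-2j\delta|Q| . \tag{8}$$

For $j=0$ this holds because $w(M)\le\nu(g_Q,f)$. To pass to $j+1$, we follow the alignment through EVALUATE$_j(Q,f)$.

*At a safe cut.* Let $(I,f')$ be a box cut at $x$ with splitting $f'=f^-f^+$, and let $M'$ be an alignment in it. A pair of $M'$ *crosses* the cut if it joins $I^+$ to $f^-$, or $I^-$ to $f^+$. As $M'$ is increasing, at most one of these kinds occurs. By symmetry, assume it is the first.

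The crossing pairs are then the first pairs of $M'$ to the right of $x$. Let $x+\tau$ be the last position they use, with $\tau=0$ if there are none. Apply (6) to the cells that meet $(x,x+\tau]$. Since the count tables are accurate, the number of crossing pairs is at most $\epsilon(\tau+q(I))\le\epsilon\tau+|I|/\Gamma$. Delete them, and let $M^-$ and $M^+$ be what remains on the two sides. We claim that

$$\epsilon\tau+\Phi(I^-,M^-)+\Phi(I^+,M^+)\le\Phi(I,M'). \tag{9}$$

This is clear if $\tau=0$, so let $\tau>0$. If $M^-\ne\emptyset$, then $\mathrm{span}(M')$ contains the disjoint sets $\mathrm{span}(M^-)$, $(x,x+\tau]$ and $\mathrm{span}(M^+)$. If $M^-=\emptyset$, then $\Phi(I^-,M^-)=0$ and $\tau\le|I^+|\le2|I^-|$. In both cases (9) follows.

Thus a cut lowers the total of $w-\Phi$ over the current boxes by at most $|I|/\Gamma$. The recursion has depth at most $\log_{3/2}L\le2\log L$. All cuts together therefore lower this total by at most $\delta|Q|$.

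*At a final box.* Let $(I,f')$ be final, with remaining alignment $M'$. We show that its value is at least

$$w(M')-\Phi(I,M')-\alpha^{j+1}\nu(g_I,f')-2j\delta|I| . \tag{10}$$

This is immediate in step (1). In step (3), choose a splitting $f'=f^{(1)}\cdots f^{(\kappa)}$ such that $M'$ pairs $C_i$ only with $f^{(i)}$. Call a close pair of the box *lost* if it lies in none of the boxes $(C_i,f^{(i)})$.

At least $\kappa/3-1\ge\kappa/4$ cell boundaries $x$ lie in the middle third of $I$. At each of them our splitting defines a cut, which is unsafe. So there is a union of cells $U_x$, adjacent to $x$, that violates the safety condition. By the accuracy of the count tables, more than $\epsilon|U_x|/4$ lost pairs have their position in $U_x$.

Each $U_x$ contains a cell adjacent to $x$, and each cell is adjacent to two boundaries. Hence the sets $U_x$ cover at least $|I|/8$ positions. Passing to a subfamily as in (P4), we find at least $\frac12\cdot\frac\epsilon4\cdot\frac{|I|}8$ lost pairs. Since $\nu(g_I,f')\le\Delta|I|$,

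$$\sum_i\nu(g_{C_i},f^{(i)})\le\nu(g_I,f')-\epsilon|I|/64\le\alpha\,\nu(g_I,f').$$

Applying (8) to each cell and summing gives (10).

Now sum (10) over the final boxes. The cuts cost $\delta|Q|$, and the choice of $t^{j+1}_Q$ costs another $\delta|Q|$. This proves (8) for $j+1$. For $j=H$ and $Q=[1,L]$, the three error terms in (8) are at most $3\epsilon L$, $\epsilon L$ and $2\epsilon L$. ∎

**Searching for a labelled word.** A *partial labelling* of a dyadic interval $P$ is a sequence of possible views, one at each $x\in P$, in which consecutive views agree on every interval visible from both. The positions from which a given $Q$ is visible form an interval. Hence a partial labelling of $[1,L]$ is exactly a word with a labelling.

The vector of a partial labelling is $\Psi=\sum_{x\in P}\psi(x)$. Call the partial labelling *valid* if $\Psi^j_{Q,f}\le2\delta|Q|$ for all $j$, all $f$, and all dyadic $Q\subseteq P$.

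We build a list for each $P$, from short intervals to long ones. For $|P|=1$, keep all valid views. For longer $P$, concatenate all compatible pairs from the lists of its two halves, and discard the invalid results. Group the rest by their first and last views, and $\gamma$-thin each group with respect to $\Psi/|P|$, where $\gamma=\delta/\log 2L$. The vector $\Psi/|P|$ is a convex combination of vectors of single views. So the list sizes and the total time are quasi-polynomial.

Fix $g$ and its labelling from Claim 2, and let $\Psi_P$ be the vector of its views on $P$. We claim that if $|P|=2^b$, then the list for $P$ has a member with the same first and last views as this labelling, and with

$$\|\Psi-\Psi_P\|_\infty\le b\gamma|P| .$$

This holds for $b=0$. For $b>0$, take such members for the two halves. They are compatible, and their concatenation has error at most $(b-1)\gamma|P|\le\delta|P|$. It meets the constraints for $Q\subsetneq P$, because $Q$ lies in one half and the other half contributes zero. It meets those for $Q=P$ by Claim 2 and the error bound. So it is valid, and thinning adds an error of at most $\gamma|P|$.

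For $P=[1,L]$ we obtain a valid labelling of some word $\tilde g$. The interval $[1,L]$ is visible from position 1, so this labelling has the same table $t^H_{[1,L]}$ as the labelling of $g$. Claims 1 and 2 give $S(\tilde g,f)\ge S(g,f)-8\epsilon L$, which proves (5). Using (4) and rescaling $\epsilon$, we have the following.

**Theorem 4** *Fix $\lambda$ and $\epsilon$. Given $L$ and $N$ chains of length at most $\ell$, one can compute, in time quasi-polynomial in $N+\ell+L$, a list of structures of length $L$ with the following property. For every structure $g$ of length $L$, some listed $\tilde g$ satisfies $D(\tilde g,f)\le D(g,f)+\epsilon L$ for all pieces $f$ of the given chains.*

### 3.3. A Quasi-polynomial-time Algorithm With Error $\epsilon K$

When the chains are similar, their distances are much smaller than their lengths, and Theorem 4 is too weak. Suppose now that we are also given a chain $z$ of length $m\le\ell$, and a number $K>0$ with $D(z,f)\le K$ for all $f\in\mathcal F$. We will achieve error $O(\epsilon K)$ for every $g$ with $D(g,z)\le K$.

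Call $1,\ldots,m$ the *slots*. For each $f\in\mathcal F$, an optimal alignment with $z$ gives a splitting $f=F_1\cdots F_m$ such that the numbers $h_p=D(z[p],F_p)$ sum to $D(z,f)$. Fix this splitting. For an interval $I$ of slots, let $f_I$ be the concatenation of the $F_p$ with $p\in I$. By (P3) and optimality, $D(z_I,f_I)=h(I)$.

For the analysis, split $g=G_1\cdots G_m$ in the same way, so that the numbers $b_p=D(G_p,z[p])$ sum to at most $K$. In this section $g_I$ denotes the concatenation of the $G_p$ with $p\in I$.

Call slot $p$ *edited* if $b_p>\epsilon^2$. At an unedited slot, $G_p$ is a single point $z[p]+u_p$ with $\|u_p\|\le\epsilon$. Put $e_p=|G_p|+1$ at edited slots and $e_p=0$ elsewhere. Since $b_p\ge|G_p|-1$, we have $\sum_pe_p\le3K/\epsilon^2$. By (P3), every interval $I$ satisfies

$$|D(g_I,f_I)-h(I)|\le\lambda e(I)+4\lambda\epsilon|I| . \tag{11}$$

Call $p$ *quiet* if $e(I)<\epsilon|I|$ for every interval $I$ containing $p$. Quiet slots are unedited. A *block* is a maximal interval of slots that are not quiet. By (P4), the blocks have total length at most $6K/\epsilon^3$. As $|g_B|\le|B|+e(B)$,

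$$\sum_{\text{blocks }B}(|B|+|g_B|)\le15K/\epsilon^3. \tag{12}$$

The blocks do not depend on $f$. The next claim shows that they can be treated separately, for all $f$ at once.

**Claim 3** *For every $f\in\mathcal F$,*
$$\sum_{\text{blocks }B}D(g_B,f_B)+\sum_{p\text{ quiet}}D(G_p,F_p)\le D(g,f)+640\lambda\epsilon K .$$

PROOF. Put $a_p=b_p+h_p$. Then $\sum_pa_p\le2K$, and $D(G_p,F_p)\le2a_p$ by (P1).

Call $p$ *tight* if $a_p<1/8$. In that case $G_p$ and $F_p$ are single points less than $1/2$ apart. Since $f$ is separated, an alignment that does not pair them pays at least $1/4$ for the point $G_p$.

Call $p$ *cold* if $a(I)<|I|/16$ for every interval $I$ containing $p$, and *hot* otherwise. Cold slots are tight. By (P4), at most $64K$ slots are hot.

We first show that, for any interval $I$, an optimal alignment $M$ of $g_I$ with $f_I$ pairs $G_p$ with $F_p$ at every cold $p\in I$. Suppose this fails at $p$. Let $I'\subseteq I$ be the maximal interval around $p$ that contains no tight slot $p'$ at which $M$ pairs $G_{p'}$ with $F_{p'}$. By maximality, $M$ aligns $g_{I'}$ and $f_{I'}$ only with each other. Since $p$ is cold, more than half the slots of $I'$ are tight, so $M$ pays more than $|I'|/8$ there. But $D(g_{I'},f_{I'})\le2a(I')<|I'|/8$, which contradicts optimality.

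Hence, with $W$ ranging over the maximal intervals of hot slots,

$$D(g_I,f_I)=\sum_{p\in I\text{ cold}}D(G_p,F_p)+\sum_WD(g_{W\cap I},f_{W\cap I}). \tag{13}$$

Let $\Pi$ be the partition of the slots into blocks and quiet singletons. Applying (13) to each part and to $[1,m]$ gives

$$\sum_{I\in\Pi}D(g_I,f_I)-D(g,f)=\sum_W\Big[\sum_{I\in\Pi}D(g_{W\cap I},f_{W\cap I})-D(g_W,f_W)\Big].$$

If $W$ has no quiet slot, then it lies within one block and its bracket is zero. Otherwise $e(W)<\epsilon|W|$, and (11) bounds its bracket by $10\lambda\epsilon|W|$. Finally, $\sum_W|W|\le64K$. ∎

**The quiet slots.** For each $f$, define $v^f\in(\mathbb R^3)^m$ as follows. If $h_p<1/4$, then $F_p$ is a single point, and we put $v^f_p=F_p-z[p]$. At the other slots, of which there are at most $4K$, put $v^f_p=0$. Then $\|v^f\|^2\le K$.

Construct the set $\mathcal U$ of Lemma 1 from these vectors, with $\Omega=\{x:\|x_p\|\le\epsilon\text{ for all }p\}$. It has polynomial size and does not depend on $g$. Each step of the construction acts slot by slot, so it commutes with restriction to the quiet slots. Lemma 1, applied to the restricted vectors, therefore gives a $\hat u\in\mathcal U$ with

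$$\sum_{p\text{ quiet}}\big(\|\hat u_p-v^f_p\|^2-\|u_p-v^f_p\|^2\big)\le\epsilon K\qquad\text{for all }f\in\mathcal F .$$

If $h_p<1/4$, the summand equals $D(z[p]+\hat u_p,F_p)-D(G_p,F_p)$. At each of the at most $4K$ other slots, the summand is at most $\epsilon^2$ in absolute value, and this difference is at most $8\lambda\epsilon$ by (P3). Thus

$$\sum_{p\text{ quiet}}D(z[p]+\hat u_p,F_p)\le\sum_{p\text{ quiet}}D(G_p,F_p)+O(\epsilon K). \tag{14}$$

**The blocks.** For each $L\le15K/\epsilon^3$, let $\mathcal A_L$ be the list of Theorem 4 with error $\epsilon^4L$. The list $\mathcal A_0$ consists of the empty structure. We carry out the following for every $\hat u\in\mathcal U$.

A *patch* is a pair $(B,A)$, where $B$ is a non-empty interval of slots and $A$ belongs to some $\mathcal A_L$. Its *size* is $|B|+|A|$. Its vector $y$ is given by

$$y_f=D(A,f_B)-\sum_{p\in B}D(z[p]+\hat u_p,F_p),\qquad f\in\mathcal F .$$

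Comparing both terms with $h(B)$ by insertions and deletions gives $|y_f|\le3\lambda(|B|+|A|)$.

A *patch set* $X$ is a set of patches with disjoint intervals. Its size and its vector $y(X)$ are the sums over its patches. Let $g^X$ be obtained from $z+\hat u$ by replacing the slots $B$ with $A$, for each $(B,A)\in X$. By (P3),

$$D(g^X,f)\le\sum_{p=1}^mD(z[p]+\hat u_p,F_p)+y_f(X). \tag{15}$$

Take the $\hat u$ of (14). Let $X^*$ pair each block $B$ with the replacement for $g_B$ given by Theorem 4. By (12), its size is at most $15K/\epsilon^3$, and the replacements cost at most $15\epsilon K$ in total. By Claim 3 and (14), the right side of (15) for $X^*$ is at most $D(g,f)+O(\epsilon K)$.

It remains to find a patch set whose vector is close to $y(X^*)$. For each interval $I$ and each integer $0\le\sigma\le15K/\epsilon^3$, we build lists $\mathcal X_j(I,\sigma)$ of patch sets inside $I$ of size $\sigma$.

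The list $\mathcal X_0(I,\sigma)$ contains all those with at most one patch. For $\mathcal X_{j+1}(I,\sigma)$, consider every division of $I$ into two possibly empty intervals $I_1,I_2$, and every $\sigma_1+\sigma_2=\sigma$. Form all unions of a member of $\mathcal X_j(I_1,\sigma_1)$ with a member of $\mathcal X_j(I_2,\sigma_2)$. If $\sigma>0$, then $\gamma$-thin the result with respect to $y(X)/(3\lambda\sigma)$, where $\gamma=\epsilon^4/\log 2m$.

This normalized vector is a convex combination of the normalized vectors of single patches, so the lists have quasi-polynomial size. A set of at most $2^{j+1}$ patches divides into a left and a right part with at most $2^j$ patches each. By induction, every patch set inside $I$ of size $\sigma$ with at most $2^j$ patches has its vector within $3\lambda j\gamma\sigma$ of the vector of a member of $\mathcal X_j(I,\sigma)$.

We output $g^X$ for all $\hat u$, all $\sigma$, and all $X\in\mathcal X_{\lceil\log m\rceil}([1,m],\sigma)$. For the $\hat u$ of (14), one of these $X$ has $\|y(X)-y(X^*)\|_\infty\le45\lambda\epsilon K$. Using (15) and rescaling $\epsilon$, we obtain the following.

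**Theorem 5** *Fix $\lambda$ and $\epsilon$. Let $z$ and the $N$ members of $\mathcal F$ be chains of length at most $\ell$, and let $K>0$ satisfy $D(z,f)\le K$ for all $f\in\mathcal F$. In time quasi-polynomial in $N+\ell+K$ one can compute a list with the following property. For every structure $g$ with $D(g,z)\le K$, some listed $\tilde g$ satisfies $D(\tilde g,f)\le D(g,f)+\epsilon K$ for all $f\in\mathcal F$.*

### 3.4. A $(1+\epsilon)$ Approximation Scheme

We now restore the rigid motions and make the error multiplicative. Write $d=\sqrt{GMS}$. The algorithm is given in Table 2.

| CANDIDATE LIST$(f_1,\ldots,f_n,\epsilon)$ |
|---|
| (1) Let $\mathcal L=\{f_1,\ldots,f_n\}$. |
| (2) For every ordered pair $(z,f)$ of inputs with $d(z,f)>0$, do the following. |
| (2.1) Compute $\hat d$ with $d(z,f)\le\hat d\le2d(z,f)$, and put $K=(5\hat d/\epsilon)^2$. |
| (2.2) For each $i$, compute the set $\mathcal T_i$ of Lemma 3 for $z$ and $f_i$, with $R=n(\beta\ell+3\sqrt\lambda)\sqrt K$ and $\rho=\epsilon^3\sqrt{K/\ell}\,/40$. |
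| (2.3) Let $\mathcal F$ consist of $z$ and all $Tf_i$ with $T\in\mathcal T_i$ and $D(z,Tf_i)\le K$. |
| (2.4) Add to $\mathcal L$ the list of Theorem 5 for $z,\mathcal F,K$, with error $\epsilon^6K/1600$. |
| (3) Output $\mathcal L$. |

**Table 2.** Construction of the candidate list.

Here $R/\rho$ is polynomial in $n\ell$. Also $K=O(\ell)$, since $GMS(z,f)\le2\lambda\ell$. The running time is therefore quasi-polynomial in $n\ell$.

Let $g$ be any structure. Let $z$ be an input nearest to $g$, and put $r=d(g,z)$. Call $f_i$ *near* if $d(g,f_i)<3r/\epsilon$, and *far* otherwise. If $d(\tilde g,z)\le2r$, then every far input satisfies

$$d(\tilde g,f_i)\le d(g,f_i)+3r\le(1+\epsilon)\,d(g,f_i). \tag{16}$$

If every near input has $d(z,f_i)\le r$, then $\tilde g=z$ works, because $r\le d(g,f_i)$. This includes the case $r=0$. Otherwise some near input $f$ has $r<d(z,f)\le4r/\epsilon$. In the iteration for $(z,f)$ we then have

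$$5r/\epsilon\le\sqrt K\le40r/\epsilon^2 . \tag{17}$$

Move $g$ rigidly so that $D(g,z)=r^2$. For each near input, fix an optimal motion $T_i$ and an optimal alignment of $g$ with $T_if_i$. The input $z$ is near, and for it we take the identity.

To apply Lemma 3, we need every point of $T_if_i$ to be within $R$ of a point of $z$. There are two cases.

- Suppose $K<1$. The alignments cost less than $\lambda$, so they have no gaps. Each point of $T_if_i$ is then within $3r/\epsilon+r\le\sqrt K$ of a point of $z$. Put $g'=g$.
- Suppose $K\ge1$. Link two near inputs if their alignments use a common point of $g$. Aligned points are at most $\sqrt{2\lambda}$ apart, so the placed inputs in one connected component have total diameter at most $n(\beta\ell+2\sqrt{2\lambda})\le R$. Translate each component that does not contain $z$, together with the points of $g$ that it uses, until one of its inputs touches $z$. Different components use different points of $g$, so no alignment changes its cost. Call the resulting structure $g'$, and update the $T_i$.

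In both cases $D(g',z)\le r^2\le K$, and $\sqrt{D(g',T_if_i)}\le d(g,f_i)$ for all near $f_i$. By (17), $\rho\sqrt\ell\le\epsilon r$. So Lemma 3 gives $T_i'\in\mathcal T_i$ with

$$\sqrt{D(g',T_i'f_i)}\le d(g,f_i)+\epsilon r .$$

By (P1), $\sqrt{D(z,T'_if_i)}\le r+3r/\epsilon+\epsilon r\le\sqrt K$, and hence $T_i'f_i\in\mathcal F$.

By (17), the error in step (2.4) is at most $\epsilon^2r^2$. Theorem 5, applied to $g'$, thus gives a $\tilde g\in\mathcal L$ such that every near input satisfies

$$d(\tilde g,f_i)\le d(g,f_i)+2\epsilon r\le(1+2\epsilon)\,d(g,f_i).$$

Since $z\in\mathcal F$, we also have $d(\tilde g,z)\le r+\epsilon r\le2r$, so (16) covers the far inputs. Squaring and rescaling $\epsilon$ gives (2).

The same argument applies under $MS$ to arbitrary structures of length $\ell$. Replace $D(g,f)$ by $\sum_x\|g[x]-f[x]\|^2$, and take $R=\sqrt K$. There are no gaps, so the reasoning of the first case above applies for every $K$. In step (2.4), replace Theorem 5 by Lemma 1, with $\Omega$ the whole space, vectors $f-z$ for $f\in\mathcal F$, and $u=g-z$. The list added is $z+\mathcal U$, which has polynomial size. We have proved the following.

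**Theorem 6** *Fix $\epsilon$, $\lambda$ and $\beta$.*

*(a) Given $n$ chains of length at most $\ell$, one can compute deterministically, in time $2^{O(\log^c(n\ell))}$ with $c=c(\epsilon,\lambda)$, a list $\mathcal L$ with the following property. For every structure $g$, some $\tilde g\in\mathcal L$ satisfies $GMS(\tilde g,f_i)\le(1+\epsilon)GMS(g,f_i)$ for all $i$.*

*(b) Given $n$ arbitrary structures of length $\ell$, a list with the same property under $MS$, for all $g$ of length $\ell$, can be computed deterministically in time polynomial in $n\ell$.*

Finally, take any solution $g_1,\ldots,g_k$ of the clustering problem, and replace each $g_j$ by its $\tilde g_j$. Each number $\min_jGMS(g_j,f_i)$ grows by a factor of at most $1+\epsilon$, and so does any admissible cost. We may therefore try all $k$-tuples from $\mathcal L$, evaluate the distances as in Section 3.1, and return the best tuple together with the motions and alignments found. The evaluation loses a further factor of at most $(1+\epsilon)^2$. Rescaling $\epsilon$ gives our result.

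**Theorem 7** *Fix $\epsilon$, $\lambda$ and $\beta$, and let $\Theta$ be admissible. For $n$ chains of length at most $\ell$, a $(1+\epsilon)$-approximate solution of the $k$-structures problem under $GMS$ can be computed in time*
$$2^{O(k\log^c(n\ell))},\qquad c=c(\epsilon,\lambda).$$
*Under $MS$, for $n$ arbitrary structures of length $\ell$, such a solution can be computed in time $(n\ell)^{O(k)}$. In particular, for fixed $k$, the $k$-closest structural fragments problem under $MS$ and the $k$-consensus problem under $RMS=\sqrt{MS}$ each have a PTAS.*

## 4. Discussions

Self-avoidance is used twice. In Section 3.2 it bounds the number of partners available to a point, which keeps the number $H$ of levels constant. In Claim 3 it forces an optimal alignment to follow the obvious correspondence wherever two structures are locally similar. The bound $\beta$ is used only to limit the diameters in Section 3.4.

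The exponent $c$ grows with $1/\epsilon$ and $\lambda$, and the scheme is not meant to be practical. We have not shown that the problems with gaps have a PTAS. Nor have we treated affine gap penalties.

As in [1] and [2], a consensus may be any sequence of points. One can ask instead for a physically possible one.

| SELF-AVOIDING $k$-STRUCTURES PROBLEM UNDER $GMS$ | |
|---|---|
| Input: | Chains $f_1,\ldots,f_n$, and a number $k\ge1$. |
| Output: | *Chains* $g_1,\ldots,g_k$ minimizing one of the costs in (1). |

Our search does not apply to this version, since it joins partial solutions without checking whether distant parts collide. The restriction resembles the requirement that the median of a set of permutations be itself a permutation, for which hardness of approximation is known under the Ulam metric [13]. We leave its approximability open.
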